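# Logarithmic Rates in Operator Fitting for Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator fitting estimates the parameters of a stochastic differential equation (SDE) by matching the exponential of a projected generator to a Koopman matrix computed from data. The fit is asymptotically exact when the basis functions span an invariant subspace. We ask how well it can do without one. We consider scalar SDEs with a spectral gap and an unknown speed, observed $T$ times in equilibrium at a fixed time step. We allow all orthonormal dictionaries that retain a slow mode and whose sample matrices are accurate to a fixed power of $1/\log T$. Some such dictionary always achieves an error of order $(\log T)^{-2}$. For one smooth SDE, none improves on the order $(\log T\,\log\log T)^{-2}$, although the method of moments achieves $T^{-1/2}$. For an SDE with polynomial coefficients, we find the optimal error, of order $(\log T)^{-4}$, with its exact constant. Orthonormality cannot be dropped: for the latter SDE, rescaling a single Legendre polynomial gives the rate $T^{-1/2+\varepsilon}$ for any $\varepsilon>0$.

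## 1. Introduction

The transition density of an SDE is rarely available in closed form, which makes parameter estimation from discrete observations expensive. An alternative is to work with the Koopman operator, which propagates expectations. Extended dynamic mode decomposition (EDMD) approximates this operator by a matrix, using snapshot pairs and a finite dictionary of basis functions [6, 15].

Riseth and Taylor-King [14] proposed to project the generator of the model onto the same dictionary, exponentiate it, and minimise the Frobenius distance to the EDMD matrix. No differential equation has to be solved. They bounded the sampling error of the EDMD matrix by a multiple of $T^{-1/2}$, and justified the exponential for dictionaries with an invariant span. They noted that their own dictionaries need not have this property, observed algebraic convergence numerically, and called for a theory of convergence rates.

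The sampling error has since been studied in detail, both for EDMD and for the projected generator of [5]; see [10, 13], and [7] for rates for eigenvalues. Less is known about the effect of non-invariance on fitted parameters. For a related method based on the matrix logarithm, Mauroy and Gonçalves [11] proved convergence as the time step vanishes, and suggested that large dictionaries should work at a fixed step. Dendukuri and Petzold [2] expanded the projection bias for reaction networks in powers of the time step. For reversible diffusions, Xu [16] showed that the second-order discrepancy between the two matrices is positive semidefinite, and vanishes only for an invariant span. These last two results are the closest to ours, and both concern a fixed dictionary and a small time step. We know of no earlier lower bound on the parameter error that survives optimisation over the dictionary.

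We prove such bounds when a single parameter, the speed of the process, is unknown. The dictionary may change with $T$. We require it to be orthonormal, to retain a slow mode, and to have sample matrices accurate to $(\log T)^{-9}$; we then call it admissible. There are four results.

- For every scalar SDE with a spectral gap, some admissible dictionary gives an error of order $(\log T)^{-2}$ (Theorem 2.5).
- The exponent two cannot be improved. For one SDE with bounded smooth drift and constant volatility, every admissible dictionary underestimates the speed by at least $c(\log T\,\log\log T)^{-2}$ (Theorem 3.4).
- For a polynomial modification of the bounded mean reversion process of [14], the optimal error over admissible dictionaries is asymptotically $C_*t\theta^{*2}(\log T)^{-4}$. Here $t$ is the time step, $\theta^*$ is the true speed, and $C_*\approx171.9$ is explicit (Theorem 3.6).
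- For that process, the same algorithm attains $T^{-1/2+\varepsilon}$ after one Legendre polynomial is multiplied by $T$ (Theorem 4.1).

The lower bounds have a simple cause. The bias is an average of terms of one sign, each of which is small only for an approximate eigenfunction. In our examples, approximate eigenfunctions must be spread out, whereas the data cover a distance of only about $\log T$. The sign comes from Jensen's inequality, as in the variational principle for slow time scales [12]. To quantify the spreading we use two classical tools for Schrödinger operators: the commutation formula [1] and the virial method for repulsive potentials [9].

Section 2 describes the estimator and proves the general upper bound. Section 3 contains the examples, Section 4 treats variations of the algorithm, and Section 5 discusses what remains open.

## 2. Markov operators and operator fitting

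### 2.1. The Koopman operator

We study SDEs of the form
$$
\mathrm dX_t=\theta\,a(X_t)\,\mathrm dt+\sqrt\theta\,b(X_t)\,\mathrm dW_t \tag{2.1}
$$
on an open interval, where $a$ and $b>0$ are known smooth functions. The speed $\theta$ lies in $\Theta=[\theta_-,\theta_+]\subset(0,\infty)$, and its true value $\theta^*$ is an interior point.

We assume that the process does not explode and has an invariant probability measure $\mu$. It is then reversible. Its time-$t$ Koopman operator on $L^2(\mu)$ is $e^{-t\theta\mathcal H}$, where
$$
\mathcal H=-a\,\partial_x-\tfrac12b^2\,\partial_x^2
$$
is self-adjoint and non-negative. We also assume a spectral gap, so that $0$ is a simple, isolated eigenvalue of $\mathcal H$.

Fix $t>0$ and put $s=t\theta^*$. The data are pairs $(x_j,y_j)$, $j=1,\dots,T$, where $x_j\sim\mu$ and $y_j$ is the state a time $t$ later. The pairs are either independent or consecutive observations of one stationary path. Positive constants $c,C$ may depend on the SDE, $t$, $\Theta$ and $\theta^*$.

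### 2.2. The estimator

A *dictionary* is a non-random vector $\boldsymbol\psi=(\psi_1,\dots,\psi_N)^\intercal$ of real $C^2$ functions in the domain of $\mathcal H$. Except in Section 4.2, these functions are orthonormal in $L^2(\mu)$. Define
$$
\hat M=\frac1T\sum_j\boldsymbol\psi(x_j)\boldsymbol\psi(x_j)^\intercal,\qquad
\hat K=\frac1T\sum_j\boldsymbol\psi(y_j)\boldsymbol\psi(x_j)^\intercal,\qquad
\hat L=\frac1T\sum_j(\mathcal H\boldsymbol\psi)(x_j)\boldsymbol\psi(x_j)^\intercal,
$$
and set $\hat A=\hat K\hat M^{-1}$ and $\hat G=\hat L\hat M^{-1}$. For the model (2.1), the algorithm of [14] returns a minimiser $\hat\theta\in\Theta$ of
$$
\hat F(\theta)=\big\|e^{-t\theta\hat G}-\hat A\big\|_F^2. \tag{2.2}
$$
Our statements hold for any choice of minimiser.

For a fixed dictionary, $\hat M$, $\hat A$ and $\hat G$ converge to $I$ and to the symmetric matrices
$$
A_{ik}=\langle e^{-s\mathcal H}\psi_i,\psi_k\rangle,\qquad G_{ik}=\langle\mathcal H\psi_i,\psi_k\rangle.
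$$
We write $F(\theta)=\|e^{-t\theta G}-A\|_F^2$ for the limiting objective.

### 2.3. Connection between the bias and the dictionary

Let $\phi$ be a unit vector in the domain of $\mathcal H$, with spectral measure $\nu_\phi$ and mean $g=\langle\phi,\mathcal H\phi\rangle>0$. With $\zeta(z)=e^{-z}-1+z\ge0$, define
$$
J(\phi)=\int\zeta\big(s(\lambda-g)\big)\,\mathrm d\nu_\phi(\lambda),\qquad
\beta(\phi)=\frac{\log(1+J(\phi))}{tg}.
$$
Then
$$
\langle\phi,e^{-s\mathcal H}\phi\rangle=e^{-sg}\big(1+J(\phi)\big)=e^{-t(\theta^*-\beta(\phi))g}.
$$
Thus $\beta(\phi)$ is the amount by which $\phi$ alone would underestimate the speed. It vanishes exactly when $\phi$ is an eigenfunction.

Diagonalising $G$ gives eigenvalues $g_i\ge0$ and an orthonormal basis $\phi_i$ of the span of the dictionary, the *Ritz functions*. In this basis only the diagonal entries of the model depend on $\theta$, so
$$
F(\theta)=\text{const}+\sum_{g_i>0}\Big(e^{-t\theta g_i}-e^{-t(\theta^*-\beta(\phi_i))g_i}\Big)^2. \tag{2.3}
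$$

**Proposition 2.1.** *If the span of a fixed orthonormal dictionary is not invariant under $\mathcal H$, then $F'(\theta^*)>0$ and $\hat\theta$ is inconsistent.*

*Proof.* By (2.3),
$$
F'(\theta^*)=2t\sum_{g_i>0}g_ie^{-2sg_i}J(\phi_i).
$$
A Ritz function with $g_i=0$ is constant. The sum therefore vanishes only if every Ritz function is an eigenfunction, in which case the span is invariant. Since $\hat F\to F$ uniformly almost surely, all limit points of $\hat\theta$ minimise $F$. ∎

### 2.4. Dictionaries that change with the amount of data

We now let the dictionary depend on $T$. Write $\|\cdot\|_1$ for the trace norm of a matrix and $\|\cdot\|$ for its spectral norm, and put $\epsilon_T=(\log T)^{-9}$.

**Definition 2.2.** A sequence of orthonormal dictionaries is *admissible* if the following hold for all large $T$.

1. The matrix $G$ has an eigenvalue in a fixed compact subset of $(0,\infty)$.
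2. With probability at least $1-\epsilon_T$, the matrix $\hat M$ is invertible and
$$
\|\hat M-I\|_1+\|\hat A-A\|_1+\|\hat G-G\|_1\le\epsilon_T. \tag{2.4}
$$

The first condition says that a slow mode is retained. By the min–max principle, it holds if every span contains the constants and one fixed non-constant function. The second says that the sampling error is under control, and it implies $N\le T$. The dictionaries need not be nested, and may be chosen with knowledge of $\theta^*$.

**Lemma 2.3.** *Suppose that $|\psi_i|\le B$ and $|\mathcal H\psi_i|\le B$ for all $i$, and that*
$$
\delta_T:=N^{3/2}B\,(1+\|G\|)\,T^{-1/2}=O(T^{-\eta})
$$
*for some $\eta>0$. Then the second condition of Definition 2.2 holds, and the left side of (2.4) is $O_P(\delta_T)$.*

*Proof.* Each entry of $\hat M$, $\hat K$ and $\hat L$ is an average of a function of $(x_j,y_j)$ with second moment at most $B^2$. By the spectral gap, correlations between these terms decay geometrically, so the entry has variance at most $CB^2/T$. The three matrices therefore deviate from $I$, $A$ and $G$ in trace norm by at most $CN^{3/2}BT^{-1/2}$ in root mean square. Now apply Chebyshev's inequality, together with $\|A\|\le1$ and
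$$
\hat A-A=(\hat K-A\hat M)\hat M^{-1},\qquad \hat G-G=(\hat L-G\hat M)\hat M^{-1}.\qquad ∎
$$

The next result reduces lower bounds for the estimator to lower bounds for individual functions. Put $\Gamma_T=2\log T/(t\theta_-)$.

**Proposition 2.4.** *Consider an admissible sequence, and numbers $\beta_T\to0$ with $\beta_T\ge c(\log T)^{-4}$. Suppose that $\beta(\phi_i)\ge\beta_T$ whenever $0<g_i\le\Gamma_T$. Then for every $\eta\in(0,1)$ and all large $T$, with probability at least $1-\epsilon_T$,*
$$
\hat\theta\le\theta^*-(1-\eta)\beta_T.
$$

*Proof.* Work on the event (2.4). Since $G\succeq0$, Duhamel's formula gives
$$
\|e^{-r\hat G}-e^{-rG}\|_1\le re^{r\|\hat G-G\|}\,\|\hat G-G\|_1\qquad(r\ge0). \tag{2.5}
$$
Hence $e^{-t\theta\hat G}-\hat A$ differs from $e^{-t\theta G}-A$ by $O(\epsilon_T)$ in trace norm. The latter matrix has spectral norm at most one, so $\sup_\Theta|\hat F-F|\le C\epsilon_T$.

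Let $\theta_0=\theta^*-\beta_T$, and take $\theta\in\Theta$ with $\theta\ge\theta_0+\eta\beta_T$. We compare (2.3) at these two points. If $0<g_i\le\Gamma_T$, then
$$
e^{-t(\theta^*-\beta(\phi_i))g_i}\ge e^{-t\theta_0g_i}\ge e^{-t\theta g_i},
$$
so the $i$th term is larger at $\theta$ by at least $(e^{-t\theta_0g_i}-e^{-t\theta g_i})^2$. For the eigenvalue in the first condition of Definition 2.2, this is at least $c'\eta^2\beta_T^2$, with $c'>0$ independent of $T$. If $g_i>\Gamma_T$, the term changes by at most $2T^{-2}$, and there are at most $T$ such terms. Therefore
$$
\hat F(\theta)-\hat F(\theta_0)\ge c'\eta^2\beta_T^2-2T^{-1}-2C\epsilon_T,
$$
which is positive for large $T$. ∎

### 2.5. A dictionary for every SDE

A dictionary with one element $\psi$ suffices for the upper bound. Suppose that $g=\langle\psi,\mathcal H\psi\rangle$ stays in a compact subset of $(0,\infty)$, that Lemma 2.3 applies, and that $\beta(\psi)\to0$. With probability tending to one, $\hat\theta=-\log\hat A/(t\hat G)$, so
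$$
\hat\theta=\theta^*-\beta(\psi)+O_P(\delta_T). \tag{2.6}
$$
If $\nu_\psi$ is supported in $[\lambda_0,\infty)$, Taylor's theorem gives
$$
J(\psi)\le\tfrac12s^2e^{s(g-\lambda_0)}\min_{E\in\mathbb R}\|(\mathcal H-E)\psi\|^2. \tag{2.7}
$$

We therefore need an approximate eigenfunction that is not too large. We obtain one by filtering an observable in time, an idea familiar from delay-coordinate methods [3].

**Theorem 2.5.** *For every SDE satisfying the assumptions of Section 2.1, there is an admissible sequence with $N=1$, independent of $\theta^*$, such that $\hat\theta-\theta^*=O_P((\log T)^{-2})$.*

*Proof.* Take a non-zero $f_0\in C_c^\infty$ and set $f=f_0-\int f_0\,\mathrm d\mu$. Choose an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$ of positive $\nu_f$-measure. Let $n=\lfloor\frac14\log T\rfloor$ and $\omega(\lambda)=\arccos e^{-\lambda}\in[0,\pi/2)$. Let $\omega_j=\omega(\lambda_j)$ be a maximal grid of spacing $1/n$ in $\omega([\lambda_-,\lambda_+])$. It has at most $2n$ points.

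Using the Fejér kernel, define polynomials $q_j$ by
$$
q_j(\cos\omega)=\Phi(\omega-\omega_j)+\Phi(\omega+\omega_j),\qquad
\Phi(u)=\Big(\frac{\sin(nu/2)}{n\sin(u/2)}\Big)^2.
$$
Each $q_j$ is a combination of Chebyshev polynomials of degree less than $n$, with coefficients of total modulus at most two. Its monomial coefficients thus have total modulus at most $2\cdot3^n$. Since $e^{-\mathcal H}$ is a contraction in the supremum norm, the smooth functions $f_j=q_j(e^{-\mathcal H})f$ satisfy
$$
|f_j|+|\mathcal Hf_j|\le C3^n.
$$

For $\omega\in[0,\pi/2)$ we have $0\le q_j(\cos\omega)\le C(1+n|\omega-\omega_j|)^{-2}$, and $q_j(\cos\omega)\ge c$ when $|\omega-\omega_j|\le1/n$. Moreover, $|\lambda-\lambda_j|\le C(1+\lambda)|\omega(\lambda)-\omega_j|$ for all $\lambda\ge0$. Summing over $j$ and integrating against $\nu_f$ gives
$$
\sum_j\|f_j\|^2\ge c_1>0,\qquad
\sum_j\|(\mathcal H-\lambda_j)f_j\|^2\le Cn^{-2}\|(1+\mathcal H)f\|^2.
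$$
The indices with $\|f_j\|^2<c_1/(4n)$ contribute at most $c_1/2$ to the first sum. Among the other indices there is therefore one with $\|(\mathcal H-\lambda_j)f_j\|^2\le Cn^{-2}\|f_j\|^2$.

Take $\psi=f_j/\|f_j\|$ for this index. Then $g=\lambda_j+O(1/n)$, and Lemma 2.3 applies with $B=C\sqrt n\,3^n=O(T^{1/3})$. By (2.7) with $\lambda_0=0$, we have $\beta(\psi)=O(n^{-2})$. The result follows from (2.6). ∎

## 3. Examples

### 3.1. A family of mean reversion processes

Let $U:\mathbb R\to[1,2]$ be smooth, even, and non-increasing on $[0,\infty)$. Let $h$ solve $h''=Uh$ with $h(0)=1$ and $h'(0)=0$. By comparison, $h(x)\ge\cosh x$ and $|h'/h|\le\sqrt2$. We consider
$$
\mathrm dX_t=-2\theta\,\frac{h'(X_t)}{h(X_t)}\,\mathrm dt+\sqrt{2\theta}\,\mathrm dW_t. \tag{3.1}
$$
The invariant measure is $\mathrm d\mu=Z^{-1}h^{-2}\,\mathrm dx$, where $Z$ is a normalising constant. In particular, $\mu(|x|>R)\le Ce^{-2R}$.

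Define $\mathcal Df=f'/(\sqrt Z\,h)$, acting from $L^2(\mu)$ to $L^2(\mathbb R)$. Its adjoint is $\mathcal D^*v=\sqrt Z\,(h'v-hv')$, and direct differentiation gives
$$
\mathcal D^*\mathcal D=\mathcal H,\qquad \mathcal D\mathcal D^*=\mathcal S:=-\partial_x^2+U. \tag{3.2}
$$
If $f$ has bounded spectral support for $\mathcal H$, then $\mathcal S\mathcal Df=\mathcal D\mathcal Hf\in L^2(\mathbb R)$, so $\mathcal Df\in H^2(\mathbb R)$. Consequently,
$$
\|\mathcal Hf\|^2=\langle\mathcal Df,\mathcal S\mathcal Df\rangle\ge\|\mathcal Df\|^2=\langle f,\mathcal Hf\rangle.
$$
The spectrum of $\mathcal H$ thus lies in $\{0\}\cup[1,\infty)$, and the assumptions of Section 2.1 hold.

We shall use the following exterior estimate. Let $\mathcal A$ be either $\mathcal H$, with the measure $\mu$, or $\mathcal S$, with Lebesgue measure. For $E\ge\frac12$ and $f$ in the domain of $\mathcal A$,
$$
\int_{|x|>R+1}f'^2\le C\Big(E\int_{|x|>R}f^2+\|(\mathcal A-E)f\|^2\Big). \tag{3.3}
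$$
To see this, take a cut-off $\chi$ with $|\chi'|\le1$ that vanishes for $|x|\le R$ and equals one for $|x|\ge R+1$. Pairing $\mathcal Af$ with $\chi^2f$ gives
$$
\int\chi^2f'^2\le E\|\chi f\|^2+\|\chi f\|\,\|(\mathcal A-E)f\|+2\int|\chi\chi'ff'|,
$$
and (3.3) follows from Young's inequality.

We first show that an admissible dictionary is concentrated on the range of the data. Put
$$
R_T=\tfrac12\log T+5\log\log T+1.
$$

**Lemma 3.1.** *For an admissible sequence and large $T$, every unit vector $\phi$ in the span of the dictionary satisfies*
$$
\int_{|x|>R_T-1}\phi^2\,\mathrm d\mu\le3\epsilon_T.
$$

*Proof.* Let $\mathcal I=[-R_T+1,R_T-1]$. For large $T$ we have $T\mu(\mathcal I^c)\le\epsilon_T$. So with probability at least $1-2\epsilon_T$, all the $x_j$ lie in $\mathcal I$ and (2.4) holds. On this event,
$$
\frac1T\sum_j\phi(x_j)^2\mathbf 1_{\mathcal I}(x_j)\ge1-\epsilon_T.
$$
The left side is always non-negative. Taking expectations gives $\int_{\mathcal I}\phi^2\,\mathrm d\mu\ge(1-\epsilon_T)(1-2\epsilon_T)$. ∎

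Next, a function with small $J$ produces an approximate eigenfunction of $\mathcal S$ with the same localisation.

**Lemma 3.2.** *Fix $\rho\in(0,\frac14]$, and let $R\ge2$. Let $\phi$ be a real unit vector in the domain of $\mathcal H$ with $\int_{|x|>R-1}\phi^2\,\mathrm d\mu\le\epsilon$. Write $g=\langle\phi,\mathcal H\phi\rangle>0$ and $J=J(\phi)$.*

1. *If $g<\frac12$, then $J\ge cg$.*
2. *If $g\ge\frac12$ and $J\le c_\rho$, there is a real unit vector $v\in H^2(\mathbb R)$ such that*
$$
\|(\mathcal S-g)v\|^2\le(1+C\rho)(1+C_\rho J)\,\frac{2J}{s^2},\qquad
\int_{|x|>R}v^2\le C_\rho(J+\epsilon).
$$

*Proof.* If $g<\frac12$ and $\lambda\ge1$, then $\zeta(s(\lambda-g))\ge\zeta(s\lambda/2)\ge c\lambda$. Integrating against $\nu_\phi$ proves the first claim.

For the second, let $\phi_0=\mathbf 1_{[g-\rho,g+\rho]}(\mathcal H)\phi$. Outside this window, $\zeta(s(\lambda-g))$ is bounded below by a positive constant depending on $\rho$. Inside it, $\zeta(s(\lambda-g))\ge\frac12e^{-s\rho}s^2(\lambda-g)^2$. Hence
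$$
\|\phi-\phi_0\|^2\le C_\rho J,\qquad \|(\mathcal H-g)\phi_0\|^2\le2e^{s\rho}J/s^2.
$$
By (3.2),
$$
\|\mathcal D\phi_0\|^2\ge(g-\rho)(1-C_\rho J),\qquad
\|(\mathcal S-g)\mathcal D\phi_0\|^2\le(g+\rho)\,\|(\mathcal H-g)\phi_0\|^2.
$$
Thus $v=\mathcal D\phi_0/\|\mathcal D\phi_0\|$ satisfies the first bound.

We also have $\int_{|x|>R-1}\phi_0^2\,\mathrm d\mu\le2\epsilon+2C_\rho J$. By (3.3),
$$
\int_{|x|>R}(\mathcal D\phi_0)^2\,\mathrm dx=\int_{|x|>R}\phi_0'^2\,\mathrm d\mu\le C_\rho\,g\,(J+\epsilon).
$$
Dividing by $\|\mathcal D\phi_0\|^2\ge g/4$ gives the second bound. ∎

Finally, localised functions cannot be very good approximate eigenfunctions.

**Lemma 3.3.** *Let $R\ge1$ and $E\ge\frac12$. Let $v\in H^2(\mathbb R)$ be a real unit vector, and put $r=\|(\mathcal S-E)v\|$ and $\tau^2=\int_{|x|>R}v^2$. If $\tau^2\le\frac12$, then*
$$
\|v'\|^2+\int_{|x|\le R}(-xU')\,v^2\le C(R^2r^2+E\tau^2).
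$$

*Proof.* Choose a smooth odd function $m$ with $m(x)=x$ on $[-2R,2R]$, such that $0\le m'\le1$, $|m|\le3R$ and $|m'''|\le C$. Integration by parts gives the virial identity
$$
\int(2mv'+m'v)\,(\mathcal S-E)v=2\int m'v'^2-\int mU'v^2-\frac12\int m'''v^2. \tag{3.4}
$$
Here $-mU'\ge0$ everywhere, and the last term has modulus at most $C\tau^2$.

Since $\|v\|_\infty^2\le\|v\|\,\|v'\|$, we have $\frac12\le\int_{-R}^Rv^2\le2R\|v'\|$. The left side of (3.4) is therefore at most
$$
r(6R\|v'\|+1)\le10Rr\|v'\|\le\|v'\|^2+25R^2r^2.
$$
By (3.3), $\int m'v'^2\ge\|v'\|^2-C(E\tau^2+r^2)$. Substituting these bounds into (3.4) proves the lemma. ∎

### 3.2. Optimality of the exponent two

**Theorem 3.4.** *Consider (3.1) with $U(x)=1+1/\log(e+x^2)$. There is a $c>0$ with the following property. For every admissible sequence and all large $T$, with probability at least $1-\epsilon_T$,*
$$
\theta^*-\hat\theta\ge\frac{c}{(\log T)^2(\log\log T)^2}.
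$$

*Proof.* Write $R=R_T$. Let $\phi$ be a Ritz function with $0<g\le\Gamma_T$, so that $g\le CR$. We claim that
$$
J(\phi)\ge cg\,(R\log R)^{-2}. \tag{3.5}
$$
This is immediate if $g<\frac12$, by Lemma 3.2, or if $J=J(\phi)$ exceeds a small fixed constant.

In the remaining case, Lemmas 3.1 and 3.2 with $\rho=\frac14$ provide a unit vector $v$. In the notation of Lemma 3.3, with $E=g$, it satisfies $r^2\le CJ\le1$ and $\tau^2\le C(J+\epsilon_T)\le\frac12$. That lemma gives
$$
Q:=\|v'\|^2+\int_{|x|\le R}(-xU')\,v^2\le CR^2(J+\epsilon_T).
$$

We now bound $Q$ from below. For $1\le|x|\le R$,
$$
-xU'(x)=\frac{2x^2}{(e+x^2)\log^2(e+x^2)}\ge\frac{c}{(\log R)^2}.
$$
If $\|v'\|\le\frac18$, then $\int_{-1}^1v^2\le2\|v'\|\le\frac14$, so at least a quarter of the mass of $v^2$ lies in $1\le|x|\le R$. Otherwise $Q\ge\frac1{64}$. In both cases, $Q\ge c(\log R)^{-2}$.

In addition, $|\langle v,\mathcal Sv\rangle-g|\le r$ implies $Q\ge\|v'\|^2\ge g-3$. Combining the two lower bounds gives $Q\ge cg(\log R)^{-2}$. Since $\epsilon_T=o((R\log R)^{-2})$, the claim follows.

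The right side of (3.5) tends to zero uniformly in $g\le\Gamma_T$. Hence $\beta(\phi)\ge c(R\log R)^{-2}$, and Proposition 2.4 completes the proof. ∎

### 3.3. A bounded mean reversion process

Now take $U\equiv1$, so that $h=\cosh$. Under the change of variable $x\mapsto\tanh x$, equation (3.1) becomes
$$
\mathrm dX_t=-4\theta X_t(1-X_t^2)\,\mathrm dt+\sqrt{2\theta}\,(1-X_t^2)\,\mathrm dW_t \tag{3.6}
$$
on $(-1,1)$. The change of variable identifies the dictionaries and estimators for the two equations.

The invariant measure of (3.6) is uniform, and its generator is $\theta\,\partial_x(1-x^2)^2\partial_x$. For comparison, the second example of [14], with its two parameters equal, has generator $\theta\,\partial_x(1-x^2)\partial_x$. Squaring the coefficient removes all non-constant eigenfunctions, by (3.2), because $-\partial_x^2+1$ has none in $L^2(\mathbb R)$.

The optimal error is governed by the constant
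$$
\Lambda=\inf\big\{\|V''+\alpha V\|^2:\ \alpha\in\mathbb R,\ V\in H_0^2(-1,1),\ \|V\|=1\big\}.
$$
Let $k_0\approx1.1997$ be the positive root of $k\tanh k=1$. Let $k_1\approx2.7984$ be the root of $k\tan k=-1$ in $(\pi/2,\pi)$.

**Lemma 3.5.** $\Lambda=\frac14(k_0^2+k_1^2)^2$.

*Proof.* For a given $V$, the best choice is $\alpha=\|V'\|^2$. Put $f=-V''-\alpha V$. Integration by parts gives
$$
2\|V'\|^2=\int(2xV'+V)f\le(2\|V'\|+1)\|f\|.
$$
Minimising sequences are therefore bounded in $H^2$, and the infimum is attained. It is positive, since $f=0$ and $V(1)=V'(1)=0$ would force $V=0$.

A minimiser solves $(\partial_x^2+\alpha)^2V=\Lambda V$. Its even and odd parts solve the same equation, so we may take $V$ to be even or odd. Optimality in $\alpha$ gives $\langle f,V\rangle=0$. The functions $u_\pm=f\pm\sqrt\Lambda\,V$ then have equal norms, equal values at $1$, and equal derivatives at $1$. They satisfy
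$$
-u_\pm''=z_\pm u_\pm,\qquad z_\pm=\alpha\pm\sqrt\Lambda.
$$

For an even or odd solution of $-u''=zu$, the quantity $u'^2+zu^2$ is constant. Integrating it over $(-1,1)$ gives
$$
z\big(\|u\|^2-u(1)^2\big)=u'(1)\big(u'(1)-u(1)\big).
$$
This holds for $z_+$ and $z_-$ with all other terms equal, so the right side vanishes. Thus $z_\pm$ are two eigenvalues of the same parity for one of the boundary conditions $u'(1)=0$ and $u'(1)=u(1)$.

Conversely, take any two such eigenfunctions and scale them to agree at $1$. They are orthogonal, and their difference $V$ lies in $H_0^2(-1,1)$. With $\alpha$ the midpoint of the eigenvalues, $\|V''+\alpha V\|/\|V\|$ is half their gap. Hence $2\sqrt\Lambda$ is the smallest of these gaps.

For $u'(1)=0$, every gap is at least $\pi^2$. For $u'(1)=u(1)$, the even eigenvalues are $-k_0^2$ and the numbers $k^2$ with $k\tan k=-1$. There is one such $k$ in each interval $((j-\frac12)\pi,j\pi)$, $j\ge1$. The odd eigenvalues are $0$ and the numbers $k^2$ with $\tan k=k$, with one $k$ in each interval $(j\pi,(j+\frac12)\pi)$, $j\ge1$. All these gaps exceed $\pi^2$ except $k_0^2+k_1^2<1.2^2+2.8^2<\pi^2$. ∎

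**Theorem 3.6.** *Consider (3.6). Let $C_*=2(k_0^2+k_1^2)^2\approx171.9$, and fix $\eta\in(0,1)$.*

1. *For every admissible sequence and all large $T$, with probability at least $1-\epsilon_T$,*
$$
\theta^*-\hat\theta\ge(1-\eta)\,\frac{C_*\,t\,\theta^{*2}}{(\log T)^4}.
$$
2. *There is an admissible sequence with $N=1$, independent of $\theta^*$, such that with probability tending to one,*
$$
|\hat\theta-\theta^*|\le(1+\eta)\,\frac{C_*\,t\,\theta^{*2}}{(\log T)^4}.
$$

*Proof.* We work with (3.1) on the real line. Note that $C_*=8\Lambda$.

For the lower bound, write $R=R_T$ and fix $\Lambda'\in(0,\Lambda)$. We claim that, for large $T$, every Ritz function with $0<g\le\Gamma_T$ satisfies
$$
J\ge\tfrac12\Lambda's^2gR^{-4}. \tag{3.7}
$$
Suppose that this fails along a subsequence. Then $J\to0$, and $g\ge\frac12$ by the first part of Lemma 3.2. Apply the second part, with $\rho$ so small that $(1+C\rho)\Lambda'<\Lambda$. This gives unit vectors $v$ with
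$$
r^2=\|(\mathcal S-g)v\|^2\le(1+C\rho+o(1))\,\Lambda'gR^{-4},\qquad \int_{|x|>R}v^2\to0.
$$
Lemma 3.3 yields $\|v'\|^2\le CR^2(J+\epsilon_T)\le CgR^{-2}$. Since $\big|g-1-\|v'\|^2\big|\le r$, it follows that $g=1+O(R^{-2})$.

Set $V(y)=\sqrt R\,v(Ry)$ and $\alpha=R^2(g-1)$. Then $\alpha$ is bounded and $\|V''+\alpha V\|=R^2r$, so the functions $V$ are bounded in $H^2(\mathbb R)$. Their mass outside $[-1,1]$ tends to zero. Along a further subsequence, $\alpha\to\alpha_\infty$, and $V\to V_\infty$ weakly in $H^2(\mathbb R)$ and strongly in $L^2(-1,1)$.

The limit has unit norm and is supported in $[-1,1]$, so it belongs to $H_0^2(-1,1)$. By lower semicontinuity,
$$
\|V_\infty''+\alpha_\infty V_\infty\|^2\le(1+C\rho)\Lambda'<\Lambda,
$$
which is a contradiction. This proves (3.7).

As $R\sim\frac12\log T$, we obtain
$$
\beta(\phi_i)\ge(1-o(1))\,\frac{\Lambda's^2}{2tR^4}=(1-o(1))\,\frac{8\Lambda'\,t\,\theta^{*2}}{(\log T)^4},
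$$
uniformly over $0<g_i\le\Gamma_T$. The first assertion follows from Proposition 2.4, with $\Lambda'$ close to $\Lambda$.

For the upper bound, fix a small $\sigma>0$. Choose $\alpha$ and a unit vector $V\in C_c^\infty(-1,1)$ with $\|V''+\alpha V\|^2\le\Lambda+\sigma$. Put
$$
R=\tfrac12(1-\sigma)\log T,\qquad v(x)=R^{-1/2}V(x/R),\qquad \psi=\frac{\mathcal D^*v}{\|\mathcal D^*v\|}.
$$
Let $E=1+\alpha R^{-2}$ and $w=(\mathcal S-E)v$. By (3.2), $\|\mathcal D^*v\|^2=\langle v,\mathcal Sv\rangle=1+O(R^{-2})$, and
$$
\|(\mathcal H-E)\psi\|^2=\frac{\langle w,\mathcal Sw\rangle}{\langle v,\mathcal Sv\rangle}\le(\Lambda+\sigma+o(1))\,R^{-4}.
$$
In particular, $g\to1$. Since $\psi$ is orthogonal to the constants, (2.7) applies with $\lambda_0=1$, and gives
$$
\beta(\psi)\le(\Lambda+\sigma+o(1))\,\frac{s^2}{2tR^4}.
$$
Finally, $|\psi|+|\mathcal H\psi|\le Ce^R$, so Lemma 2.3 applies with $\delta_T=O(T^{-\sigma/2})$. The second assertion follows from (2.6), with $\sigma$ small enough. ∎

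## 4. Variations of the algorithm

### 4.1. Empirical norms and constrained EDMD

In practice, a dictionary is often orthonormalised with respect to the data. This replaces (2.2) by
$$
\big\|\hat M^{-1/2}(e^{-t\theta\hat G}-\hat A)\hat M^{1/2}\big\|_F^2,
$$
an empirical Hilbert–Schmidt norm that depends only on the span. The constrained EDMD objective of [14] is
$$
\frac1T\sum_j\big|e^{-t\theta\hat G}\boldsymbol\psi(x_j)-\boldsymbol\psi(y_j)\big|^2
=\big\|(e^{-t\theta\hat G}-\hat A)\hat M^{1/2}\big\|_F^2+\text{const}.
$$

On the event (2.4), we have $\|\hat M^{\pm1/2}-I\|_1\le C\epsilon_T$. In both objectives, the matrix inside the norm therefore differs from $e^{-t\theta G}-A$ by $O(\epsilon_T)$ in trace norm. This is all that the proof of Proposition 2.4 uses. For $N=1$, the minimisers are unchanged. Hence Theorems 2.5, 3.4 and 3.6 hold for both variations.

### 4.2. Rescaling one basis function

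The Frobenius norm depends on the basis, and this dependence can be exploited. Let $P_0,P_1,\dots$ be the Legendre polynomials, normalised in $L^2(\mu)$ for the uniform probability measure on $(-1,1)$.

**Theorem 4.1.** *Consider (3.6), and let $N=\lceil T^\gamma\rceil$ with $0<\gamma<\frac1{12}$. The dictionaries $(P_0,P_1,P_2,\dots,P_{N-1})$ are admissible, so they obey the lower bound of Theorem 3.6. For the dictionaries $(P_0,TP_1,P_2,\dots,P_{N-1})$, the minimiser of (2.2) satisfies*
$$
\hat\theta-\theta^*=O_P(T^{-1/2+6\gamma}).
$$

*Proof.* Legendre's equation gives
$$
\mathcal HP_k=k(k+1)(1-x^2)P_k+2x(1-x^2)P_k'.
$$
From $|P_k|\le\sqrt{2k+1}$ and Bernstein's inequality, we obtain $|\mathcal HP_k|\le Ck^{5/2}$. Since $(1-x^2)^2\le1-x^2$, comparison with the Legendre operator gives $\|G\|\le N^2$. Lemma 2.3 thus applies with $\delta_T=O(T^{-1/2+6\gamma})$. The spans contain $1$ and $x$, so the orthonormal dictionaries are admissible.

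Let $\Delta=e^{-t\theta\hat G}-\hat A$, computed in the orthonormal basis and indexed from zero. Rescaling $P_1$ conjugates $\Delta$ by a diagonal matrix. The off-diagonal entries of row $1$ are multiplied by $T$, and no other entry grows. Since $\|\Delta\|_F=O_P(\sqrt N)$, the new objective satisfies, uniformly on $\Theta$,
$$
T^{-1}\hat F(\theta)^{1/2}=\Big(\sum_{k\ne1}\Delta_{1k}^2\Big)^{1/2}+O_P(\sqrt N/T). \tag{4.1}
$$

Let $\Pi_N$ be the projection onto the span, and put $\mathcal H_N=\Pi_N\mathcal H\Pi_N$ and $u_r=e^{-r\mathcal H}P_1$. By Lemma 2.3 and (2.5), row $1$ of $\Delta$ is within $O_P(\delta_T)$ of the coefficient vector of
$$
e^{-t\theta\mathcal H_N}P_1-\Pi_Nu_s.
$$

We next remove the projections. The coefficients of (3.6) are smooth and vanish at $\pm1$, and they can be extended to smooth compactly supported functions on $\mathbb R$. For such coefficients, all derivatives of the stochastic flow with respect to the initial point have bounded moments on bounded time intervals [8]. Hence $u_r\in C^\infty[-1,1]$, with each derivative bounded uniformly for $r\le t\theta_+$. Its Legendre coefficients therefore decay faster than any power, and for every $l$,
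$$
\|u_r-\Pi_Nu_r\|+\|\mathcal H(u_r-\Pi_Nu_r)\|=O(N^{-l}).
$$
The error $d_r=e^{-r\mathcal H_N}P_1-\Pi_Nu_r$ solves
$$
\partial_rd_r=-\mathcal H_Nd_r+\Pi_N\mathcal H(u_r-\Pi_Nu_r),\qquad d_0=0,
$$
so $\|d_r\|=O(N^{-l})$ as well. Let $\Pi^\perp$ be the projection onto the orthogonal complement of $P_1$. With $l$ large enough, (4.1) becomes
$$
T^{-1}\hat F(\theta)^{1/2}=\|\Pi^\perp(u_{t\theta}-u_s)\|+O_P(T^{-1/2+6\gamma}), \tag{4.2}
$$
uniformly on $\Theta$.

It remains to show that the right side identifies $\theta^*$. The quotient $(u_r-u_s)/(r-s)$, extended by $-\mathcal Hu_s$ at $r=s$, is continuous in $r>0$. It equals $\xi_r(\mathcal H)P_1$ for a non-constant analytic function $\xi_r$. If it were a multiple of $P_1$, then $\xi_r$ would be constant almost everywhere for $\nu_{P_1}$. This is impossible, because the level sets of $\xi_r$ are countable and $\nu_{P_1}$ has no atoms. By compactness,
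$$
\|\Pi^\perp(u_{t\theta}-u_s)\|\ge c|\theta-\theta^*|\qquad(\theta\in\Theta).
$$
The result follows from (4.2) and $\hat F(\hat\theta)\le\hat F(\theta^*)$. ∎

### 4.3. Method of moments

The slow rates are not caused by a lack of information in the data. For any SDE of Section 2.1 and any bounded non-constant $f$, the map $\theta\mapsto\langle f,e^{-t\theta\mathcal H}f\rangle$ has a strictly negative derivative. Matching it to $T^{-1}\sum_jf(x_j)f(y_j)$, as in the method of moments [4], gives an error of $O_P(T^{-1/2})$. This uses the exact Koopman operator, which is the computation that operator fitting was designed to avoid.

## 5. Discussion and Conclusion

We have determined how far operator fitting can be improved by choosing an admissible orthonormal dictionary, when the speed of a scalar SDE with a spectral gap is unknown. An error of order $(\log T)^{-2}$ can always be achieved, and no better power of $\log T$ can be guaranteed. Making the sample matrices accurate confines the dictionary to the range of the data, and in our examples this confinement forces a bias. Theorem 4.1 shows that the weighting of the matrix entries can matter more than the span, since one rescaling turns a logarithmic rate into a nearly parametric one.

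Several questions remain. A factor $(\log\log T)^2$ separates Theorems 2.5 and 3.4. Our lower bounds do not cover inadmissible dictionaries, the operator norm, or truncated eigen-expansions. They also do not apply to the Ornstein–Uhlenbeck experiment of [14], whose basis depends on the data and is not orthonormal. Finally, the proof of Proposition 2.1 carries over to reversible models with several parameters that allow a change of speed, but we have not determined the optimal rates for such models.
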